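\documentclass[10pt]{amsart}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{A converse to the Robbins-Siegmund theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Robbins-Siegmund theorem turns a one-step inequality for a Lyapunov function into almost sure convergence, and its recent quantitative versions turn the same inequality into bounds on fluctuations. We prove that in the presence of compactness this method is complete. For an arbitrary stochastic algorithm, a bounded nonnegative quantity is almost surely summable along all runs with summable errors if and only if it is the negative term in a Robbins-Siegmund inequality for some bounded Lipschitz function of the state. We obtain a similar characterisation of the functions of the state that converge. It follows that every convergence theorem of this kind, however it was proved, implies a bound on the number of fluctuations that is linear in the accumulated error and logarithmic in the confidence level. For nonexpansive algorithms and for the Robbins-Monro scheme we show that tolerance of errors is automatic. The constants in our bounds depend on the algorithm, and we show that in general they cannot be computed.
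\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A standard way to prove that a stochastic algorithm converges is to find a function of the iterates that is nearly a supermartingale, and then to invoke the following result.

\begin{theorem}[Robbins-Siegmund \cite{RS}]
\label{res:RS}
Let $(X_n)$, $(A_n)$, $(B_n)$ and $(C_n)$ be nonnegative processes adapted to a filtration $(\FF_n)$, with
\[
\EE[X_{n+1}\mid\FF_n]\leq (1+A_n)X_n-B_n+C_n
\]
for all $n\in\NN$. Almost surely on the event that $\sum A_n<\infty$ and $\sum C_n<\infty$, the sequence $(X_n)$ converges and $\sum B_n<\infty$.
\end{theorem}

Working within the proof mining program \cite{Kohlenbach}, Neri and Powell \cite{NP:RS} showed that such proofs always carry numerical information. Although there is no rate of convergence in general, there is a \emph{learnable} rate, which bounds how many of a given list of time intervals can be likely to contain a fluctuation. Their theorem has since been refined to a fluctuation bound and used to obtain rates of metastability for stochastic quasi-Fej\'er monotone processes on compact spaces \cite{NPP:compact}, while direct rates are available under regularity assumptions \cite{NPP:abstract,PP}.

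These results apply once a Robbins-Siegmund inequality has been found, and it is natural to ask how much of a restriction this is. Many convergence theorems are proved in other ways, for instance by comparison with a differential equation or inclusion \cite{Benaim,DDKL}, and those proofs exhibit no almost-supermartingale. The classical converse Lyapunov theorems \cite{Kushner,THS,Vidyasagar} supply one for an asymptotically stable point or set. They do not address convergence to an unspecified point in a continuum of solutions, or the summability of a prescribed series.

We show that for theorems that tolerate summable errors, and for iterates that remain in a compact set, there is no restriction at all. Our setting is an arbitrary family of Markov kernels, with no assumption of continuity, convexity or stability. The quantity $C_n$ collects the error made at step $n$ and the price of the parameters used there, typically the square of the step size. We prove a converse to each half of Theorem \ref{res:RS}.
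\begin{enumerate}[(1)]
\item Let $B_n$ be a bounded nonnegative function of the current state and parameter. If $\sum C_n<\infty$ always implies $\sum B_n<\infty$ almost surely, then there are a bounded Lipschitz function $V\geq 0$ and a constant $L$ such that every run satisfies
\[
\EE[V(x_{n+1})\mid\FF_n]\leq V(x_n)-B_n+LC_n
\]
(Theorem \ref{res:main}).
\item Let $f$ be bounded and uniformly continuous. If $\sum C_n<\infty$ always implies that $f(x_n)$ converges almost surely, then $f$ is a uniform limit of differences of functions that satisfy this inequality with $B_n=0$ (Theorem \ref{res:convergence}).
\end{enumerate}
Thus the methodology of \cite{NP:RS} reaches every such theorem, and learnable rates are a consequence of the statement alone. In fact more is true. If the iterates always converge, then for each $\varepsilon>0$ there is a constant $\kappa(\varepsilon)$ such that with probability at least $1-\lambda$, for all $n$, the number of $\varepsilon$-fluctuations before time $n$ is at most
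\[
\kappa(\varepsilon)\Big(\sum_{i<n}C_i+\log\frac{2}{\lambda}\Big).
\]
General compactness arguments are known to convert convergence theorems into uniform rates of metastability \cite{AI}, but a fluctuation bound is strictly stronger \cite{KS}. Summable errors are what makes the difference, and Example \ref{ex:errors} shows that no weighted summability condition with weights tending to infinity can replace them.

Errors are commonly built into convergence theorems (see e.g.\ \cite{CP}), and in Section \ref{sec:app} we give two situations where they need not be assumed. In particular, for the Robbins-Monro scheme with deterministic step sizes and mean field $h$, we characterise the summable series and the convergent statistics in terms of semiconcave solutions of $\langle\nabla V,h\rangle\leq -g$. We stress that $\kappa(\varepsilon)$ is obtained by compactness and depends on the algorithm, in contrast to the explicit bounds of \cite{NPP:compact,NP:RS}. Example \ref{ex:computable} shows that this is unavoidable. On the other hand, the passage between bounds and Lyapunov functions in Section \ref{sec:prelim} is explicit and needs no compactness.

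Several older ideas enter the proofs. Obtaining a supermartingale as the value function of a control problem goes back to Dubins and Savage \cite{DS}. The link between chains of small total error and Lipschitz Lyapunov functions is known in deterministic dynamics \cite{Easton,FP}. Deducing an inequality from an almost sure statement by pasting together near-counterexamples is the idea behind Stein's maximal principle \cite{Stein}. The closest precedent that we know for our conclusion concerns a finite set of matrices, for which convergence of all left-infinite products is equivalent to paracontractivity in some norm \cite{VEB}.

\section{Quantitative behaviour of stochastic algorithms}
\label{sec:prelim}

This section fixes the setting and relates bounds to Lyapunov functions. Throughout, $(X,d)$ is a separable metric space with $d\leq 1$. On $\RR^k$ or a Hilbert space we take $d(x,y):=\min\{|x-y|,1\}$. The indicator of an event $E$ is written $I\{E\}$, and $[n;m]:=\{n,\ldots,m\}$.

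\begin{definition}
\label{def:algorithm}
A \emph{stochastic algorithm} on $X$ consists of a nonempty measurable space $\cA$ of parameters, a Markov kernel $P$ from $X\times\cA$ to $X$, and a measurable \emph{price} $c:X\times\cA\to[0,\infty)$. A \emph{run} consists of processes $(x_n)_{n\geq 0}$ and $(y_n)_{n\geq 1}$ in $X$ and $(a_n)_{n\geq 0}$ in $\cA$, adapted to some filtration $(\FF_n)$, such that $y_{n+1}$ has conditional law $P(x_n,a_n)$ given $\FF_n$. We put
\[
e_n:=d(x_{n+1},y_{n+1}),\qquad C_n:=c(x_n,a_n)+\EE[e_n\mid\FF_n],\qquad S_n:=\sum_{i<n}C_i.
\]
A property holds \emph{robustly} if, for every run, it holds almost surely on $\{S_\infty<\infty\}$.
\end{definition}

Here $y_{n+1}$ is the exact outcome of a step and $e_n$ is the error made in computing it. By the conditional Borel-Cantelli lemma, $\sum e_n<\infty$ robustly. For stochastic gradient descent, $a$ would be the step size, $P(x,a)$ the law of $x-aG$ for a stochastic gradient $G$ at $x$, and $c(x,a)=a^2$. For a method without parameters, $\cA$ is a singleton and $c=0$.

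We use two operations on runs. The first is \emph{restarting}: if $\nu$ is a stopping time and $E\in\FF_\nu$ is an event of positive probability on which $\nu<\infty$, then the processes shifted by $\nu$ form a run under $\PP(\,\cdot\mid E)$. The second is \emph{pasting}: at a stopping time $\nu\geq 1$ we may discard $x_\nu$ and $a_\nu$ and continue with an independent run, possibly selected from a countable list by looking at the past, whose initial point becomes the new $x_\nu$. The result is a run for the filtration that reveals each piece as it is used. The error $e_{\nu-1}$ grows by at most the distance between the old and the new $x_\nu$, and the other errors are those of the pieces. Pasting can be repeated indefinitely.

\begin{definition}
\label{def:RSfunction}
Let $b:X\times\cA\to\RR$ be bounded and measurable, and let $M,L>0$. A \emph{Robbins-Siegmund function} with \emph{decrement} $b$ and constants $(M,L)$ is an $L$-Lipschitz function $V:X\to[0,M]$ such that
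\[
PV(x,a):=\int V\,dP(x,a)\leq V(x)-b(x,a)+Lc(x,a)
\]
for all $x$ and $a$. If no decrement is mentioned then $b=0$.
\end{definition}

Given $b$ and a run, we always write $B_n:=b(x_n,a_n)$. Since $V(x_{n+1})\leq V(y_{n+1})+Le_n$, every run satisfies
\begin{equation}
\label{eqn:RS}
\EE[V(x_{n+1})\mid\FF_n]\leq V(x_n)-B_n+LC_n.
\end{equation}
As $V$ is bounded, a multiplicative term $A_nV(x_n)$ could be absorbed into the price. Our first result, an instance of the method of \cite{DS}, says that a bound in mean can always be proved through (\ref{eqn:RS}) with no loss in the constants.

\begin{proposition}
\label{res:duality}
There is a Robbins-Siegmund function with decrement $b$ and constants $(M,L)$ if and only if
\begin{equation}
\label{eqn:mean}
\EE\Big[\sum_{n<\nu}B_n\Big]\leq M+L\cdot\EE[S_\nu]
\end{equation}
for all runs and all bounded stopping times $\nu$.
\end{proposition}

\begin{proof}
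Multiplying (\ref{eqn:RS}) by $I\{n<\nu\}$, taking expectations and summing gives (\ref{eqn:mean}). Conversely, assume (\ref{eqn:mean}) and define
\[
V(x):=\sup\EE\Big[\sum_{n<\nu}B_n-LS_\nu-Ld(x,x_0)\Big]
\]
where the supremum is over all runs and bounded stopping times. Then $V\leq M$, the choice $x_0=x$ and $\nu=0$ gives $V\geq 0$, and $V$ is a supremum of $L$-Lipschitz functions.

Fix $x$, $a$ and $\delta>0$. Partition $X$ into countably many nonempty Borel sets $E_k$ of diameter at most $\delta$. Choose $p_k\in E_k$, and a run with a bounded stopping time $\nu_k$ that attains $V(p_k)$ up to $\delta$. Now make one exact step from $x$ with parameter $a$. If $y_1\in E_k$ with $k\leq N$, paste the $k$th run and stop at time $1+\nu_k$. Otherwise stop at time $1$. This shows that
\[
V(x)\geq b(x,a)-Lc(x,a)+\sum_{k\leq N}P(x,a)(E_k)\cdot\big(V(p_k)-\delta-L\delta\big).
\]
Since $V\leq V(p_k)+L\delta$ on $E_k$, the required inequality follows on letting $N\to\infty$ and then $\delta\to 0$.
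\end{proof}

Once a Robbins-Siegmund function is available, the bound in mean improves to an exponential one.

\begin{lemma}
\label{res:tail}
Suppose that there is a Robbins-Siegmund function with decrement $b\geq 0$ and constants $(M,L)$. Then for every run and $\lambda\in(0,1)$,
\[
\PP\Big(\exists n\,\Big[\sum_{i<n}B_i>2LS_n+2M\log\frac{2}{\lambda}\Big]\Big)\leq\lambda.
\]
\end{lemma}

\begin{proof}
Let $Y_n:=M+V(x_n)\in[M,2M]$. By (\ref{eqn:RS}),
\[
\EE[Y_{n+1}\mid\FF_n]\leq Y_n\Big(1-\frac{B_n}{2M}+\frac{LC_n}{M}\Big)\leq Y_n\exp\Big(-\frac{B_n-2LC_n}{2M}\Big).
\]
Hence $Y_n\exp\big((\sum_{i<n}B_i-2LS_n)/2M\big)$ is a nonnegative supermartingale with initial value at most $2M$. By Ville's inequality it reaches $2M/\lambda$ with probability at most $\lambda$, and the result follows from $Y_n\geq M$.
\end{proof}

We turn to convergence. For a function $f$ on $X$, let $J^n_\varepsilon(f)$ be the number of $\varepsilon$-fluctuations of $(f(x_i))$ before time $n$, that is, the largest $k$ for which there are
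\[
i_1<j_1\leq i_2<j_2\leq\ldots\leq i_k<j_k<n\quad\mbox{with}\quad |f(x_{i_l})-f(x_{j_l})|\geq\varepsilon\mbox{ for all $l$.}
\]
We write $J^n_\varepsilon$ for the corresponding quantity for the iterates, defined with $d(x_{i_l},x_{j_l})$. The next notions are taken from \cite{NP:martingale,NP:RS}, and apply to the iterates in the same way.

\begin{definition}
\label{def:learnable}
A function $\phi$ is a \emph{learnable rate of uniform convergence} for a process $(Z_n)$ if for all $\lambda,\varepsilon\in(0,1)$ and all $p_0<q_0\leq p_1<q_1\leq\ldots$ there is some $k\leq\phi(\lambda,\varepsilon)$ with
\begin{equation}
\label{eqn:learnable}
\PP\big(\exists i,j\in[p_k;q_k]\,(|Z_i-Z_j|\geq\varepsilon)\big)<\lambda.
\end{equation}
A function $\sigma$ is a \emph{modulus of uniform boundedness} for $(Z_n)$ if $\PP(\sup_n|Z_n|\geq\sigma(\lambda))<\lambda$ for all $\lambda\in(0,1)$.
\end{definition}

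\begin{lemma}
\label{res:learnable}
Suppose that a run satisfies $\EE[J^\nu_\varepsilon(f)]\leq\kappa(1+\EE[S_\nu])$ for all bounded stopping times $\nu$, and that $\PP(S_\infty\geq s)<\lambda/2$. Then for any intervals as above, (\ref{eqn:learnable}) holds for $Z_n:=f(x_n)$ and some $k\leq 2\kappa(1+s)/\lambda$.
\end{lemma}

\begin{proof}
Let $\nu$ be the first $n$ with $S_{n+1}\geq s$, so that $\PP(\nu<\infty)<\lambda/2$. Using the hypothesis for $\nu\wedge N$ and letting $N\to\infty$ gives $\EE[J^\infty_\varepsilon(f)I\{\nu=\infty\}]\leq\kappa(1+s)$. Each $k$ for which (\ref{eqn:learnable}) fails contributes at least $\lambda/2$ to this expectation, so there are at most $2\kappa(1+s)/\lambda$ such $k$.
\end{proof}

The last result of this section is the counterpart of Proposition \ref{res:duality} for fluctuations. It implies, for example, that a Lipschitz statistic of an algorithm on a Hilbert space has a fluctuation bound of the form below with constants polynomial in $1/\varepsilon$ precisely when it can be approximated using Robbins-Siegmund functions with polynomial constants. Part (a) borrows the idea of a shadow price from markets with transaction costs \cite{JK} (compare also the approximation by differences of convex functions in \cite{Cepedello}), and part (b) is Doob's upcrossing argument.

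\begin{proposition}
\label{res:certificate}
Let $f:X\to[0,1]$ be $\ell$-Lipschitz and let $\varepsilon\in(0,1]$.
\begin{enumerate}[(a)]
\item If $\EE[J^\nu_\varepsilon(f)]\leq M+L\cdot\EE[S_\nu]$ for all runs and bounded stopping times, then there are Robbins-Siegmund functions $V,W$ with constants $(M+2,L+\ell+1)$ such that $|f-(V-W)|\leq\varepsilon$.
\item If $|f-(V-W)|\leq\varepsilon/8$ for Robbins-Siegmund functions $V,W$ with constants $(M,L)$, then for all runs and bounded stopping times
\[
\EE[J^\nu_\varepsilon(f)]\leq\frac{16}{\varepsilon^2}\big(3+M+L\cdot\EE[S_\nu]\big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), consider the algorithm on $X\times\{0,1\}$, with the maximum metric, whose parameters are pairs $(a,j)\in\cA\times\{0,1\}$ and which moves from $(x,i)$ to $(y,j)$, where $y$ has law $P(x,a)$, at price $c(x,a)$. We write $e'_n$ and $S'_n$ for its errors and accumulated prices. Each of its runs projects to a run of the original algorithm with $S_n\leq S'_n$. Define
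\[
b((x,i),(a,j)):=(i-j)f(x)-\varepsilon|i-j|.
\]
Think of the second coordinate as recording whether we hold an asset, which can be bought for $f(x)+\varepsilon$ and sold for $f(x)-\varepsilon$. Each sale earns at most $1$, and it disposes of an asset that was held initially, or acquired through an error $e'_n=1$, or bought. In the last case the purchase and the sale together are profitable only if they enclose an $\varepsilon$-fluctuation. Therefore
\[
\sum_{n<\nu}B_n\leq 1+\sum_{n<\nu}e'_n+J^\nu_\varepsilon(f)
\]
and the right hand side has mean at most $M+1+(L+1)\EE[S'_\nu]$. Proposition \ref{res:duality} gives $(L+1)$-Lipschitz functions $V_0,V_1:X\to[0,M+1]$ with
\[
PV_j(x,a)\leq V_i(x)-(i-j)f(x)+\varepsilon|i-j|+(L+1)c(x,a)
\]
for all $i,j\in\{0,1\}$. Put
\[
V:=1+\min\{V_1,V_0+f+\varepsilon\},\qquad W:=1+\min\{V_0,V_1-f+\varepsilon\}.
\]
The two inequalities with $j=1$ give $PV\leq 1+PV_1\leq V+(L+1)c$, and those with $j=0$ give the same for $W$. Finally, with $p:=V_1-f$ and $q:=V_0$,
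\[
V-W-f=\min\{p,q+\varepsilon\}-\min\{q,p+\varepsilon\}\in[-\varepsilon,\varepsilon].
\]

For (b), every $\varepsilon$-fluctuation crosses one of the at most $2/\varepsilon$ intervals $[k\varepsilon/2,(k+1)\varepsilon/2]$ contained in $[0,1]$. Fix one of them, let $U$ be the number of its upcrossings by $(f(x_n))$ up to time $\nu$, and let $H_n\in\{0,1\}$ indicate that an upcrossing is under way at time $n$. Write $\Delta_nV:=V(x_{n+1})-V(x_n)$. The function $V-W$ gains at least $\varepsilon/4$ on a completed upcrossing and loses at most $2$ on an incomplete one, so
\[
\frac{\varepsilon}{4}U-2\leq\sum_{n<\nu}H_n\Delta_n(V-W)=\sum_{n<\nu}\big(H_n\Delta_nV+(1-H_n)\Delta_nW\big)+W(x_0)-W(x_\nu).
\]
By (\ref{eqn:RS}) the right hand side has mean at most $M+L\cdot\EE[S_\nu]$. The interval is crossed at most $2U+1$ times, and summing over the intervals gives the result.
\end{proof}

\section{The converse Robbins-Siegmund theorem}
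\label{sec:main}

We call an algorithm \emph{confined} if there is a compact set $K\subseteq X$ such that $c(x,a)\geq 1$ whenever $x\notin K$. Every algorithm on a compact space is confined. Any other algorithm becomes confined when $I\{x\notin K\}$ is added to its price. This only makes it easier for a property to hold robustly, and it does not change $S_n$ up to the first exit from $K$. In particular, our results cover theorems on $\RR^k$ whose conclusion is conditional on the iterates being bounded.

\begin{theorem}[Converse Robbins-Siegmund theorem]
\label{res:main}
For a confined algorithm and a measurable function $b:X\times\cA\to[0,1]$, the following are equivalent.
\begin{enumerate}[(a)]
\item $\sum B_n<\infty$ robustly.
\item There is a Robbins-Siegmund function with decrement $b$.
\item There is a constant $\kappa$ such that $\EE[\sum_{n<\nu}B_n]\leq\kappa(1+\EE[S_\nu])$ for all runs and bounded stopping times $\nu$.
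\item There is a constant $\kappa$ such that for all runs and $\lambda\in(0,1)$, with probability at least $1-\lambda$,
\[
\sum_{i<n}B_i\leq\kappa\Big(S_n+\log\frac{2}{\lambda}\Big)\quad\mbox{for all $n\in\NN$.}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition \ref{res:duality} shows that (c) implies (b), Lemma \ref{res:tail} shows that (b) implies (d), and (d) implies (a) on letting $\lambda\to 0$. So assume (a). To prove (c) we first show that a run cannot reliably and cheaply come back to where it started after collecting a unit of $b$, and we then count visits to the members of a finite cover of $K$.

Write $U(z,\delta)$ for the open ball about $z$ of radius $\delta$. We claim that for each $z\in X$ there is some $\delta\in(0,1)$ such that every run with $x_0\in U(z,\delta)$ almost surely satisfies
\begin{equation}
\label{eqn:return}
\PP\Big(\exists n\,\Big[\sum_{i<n}B_i\geq 1,\ S_n\leq\delta\mbox{ and }x_n\in U(z,\delta)\Big]\Big)\leq 1-\delta.
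\end{equation}
Suppose that this fails at $z$. For each $k\geq 1$ choose a run violating (\ref{eqn:return}) for $\delta=2^{-k}$, and take these runs to be independent. Let $\tau_k\geq 1$ be the first $n$ at which the $k$th run meets the three conditions, so that $\PP(\tau_k<\infty)>1-2^{-k}$. Follow the first run for $\tau_1$ steps, paste the second and follow it for $\tau_2$ steps, and so on. If some $\tau_k$ is infinite we follow the $k$th run forever.

At the $k$th junction, the old and the new point both lie in $U(z,2^{-k})$. Hence the additional errors $e'_n$ caused by pasting satisfy $\sum_ne'_n\leq\sum_k2^{1-k}=2$, and so $\sum_n\EE[e'_n\mid\FF_n]$ is almost surely finite. With probability at least $\prod_k(1-2^{-k})>0$ all the $\tau_k$ are finite, and on that event the pasted run has
\[
\sum_nB_n=\infty\quad\mbox{and}\quad S_\infty\leq\sum_k2^{-k}+\sum_n\EE[e'_n\mid\FF_n]<\infty
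\]
almost surely. This contradicts (a) and proves the claim.

Cover $K$ by finitely many of the balls provided by the claim, say $U_1,\ldots,U_m$, and let $\delta$ be the smallest of their radii. Fix a run and a bounded stopping time $\nu$. Put $\nu_0:=0$, and let $\nu_{k+1}$ be the first $n$ with $\sum_{\nu_k\leq i<n}B_i\geq 1$. Since $b\leq 1$ we have
\begin{equation}
\label{eqn:blocks}
\sum_{n<\nu}B_n\leq 2\cdot\#\{k:\nu_k<\nu\}.
\end{equation}
At most $S_\nu$ of these $k$ have $x_{\nu_k}\notin K$, because the algorithm is confined. To count the others, fix $j\leq m$ and let $\sigma_1<\sigma_2<\ldots$ enumerate the finite times $\nu_k$ at which $x_{\nu_k}\in U_j$, with $\sigma_l:=\infty$ once these are exhausted. Let $E_l$ be the event that $\sigma_l<\nu$ and that either $\sigma_{l+1}=\infty$ or $S_{\sigma_{l+1}}-S_{\sigma_l}>\delta$. Restarting the run at $\sigma_l$ on the event $\{\sigma_l<\nu\}$ and applying (\ref{eqn:return}), we obtain
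\[
\PP(E_l)\geq\delta\cdot\PP(\sigma_l<\nu).
\]
On the other hand, at most one $l$ satisfies $\sigma_l<\nu\leq\sigma_{l+1}$, and every other $E_l$ that occurs uses up more than $\delta$ of $S_\nu$. Therefore
\[
\delta\cdot\EE\big[\#\{l:\sigma_l<\nu\}\big]\leq\sum_l\PP(E_l)\leq 1+\frac{\EE[S_\nu]}{\delta}.
\]
Summing over $j$ and using (\ref{eqn:blocks}) gives
\[
\EE\Big[\sum_{n<\nu}B_n\Big]\leq\frac{2m}{\delta}+\Big(2+\frac{2m}{\delta^2}\Big)\EE[S_\nu]
\]
which proves (c).
\end{proof}

The converse to the other half of Theorem \ref{res:RS} follows by enlarging the state so that it includes a current guess for the limit.

\begin{theorem}
\label{res:convergence}
For a confined algorithm and a uniformly continuous function $f:X\to[0,1]$, the following are equivalent.
\begin{enumerate}[(a)]
\item $(f(x_n))$ converges robustly.
\item $f$ is a uniform limit of differences of Robbins-Siegmund functions.
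\item For each $\varepsilon>0$ there is a constant $\kappa(\varepsilon)$ such that $\EE[J^\nu_\varepsilon(f)]\leq\kappa(\varepsilon)(1+\EE[S_\nu])$ for all runs and bounded stopping times $\nu$.
\item For each $\varepsilon>0$ there is a constant $\kappa(\varepsilon)$ such that for all runs and $\lambda\in(0,1)$, with probability at least $1-\lambda$,
\[
J^n_\varepsilon(f)\leq\kappa(\varepsilon)\Big(S_n+\log\frac{2}{\lambda}\Big)\quad\mbox{for all $n\in\NN$.}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By (\ref{eqn:RS}) and Theorem \ref{res:RS}, (b) implies (a), and it is clear that (d) implies (a). Assume (c) and let $\varepsilon\leq 1/3$. For large $\ell$, the $\ell$-Lipschitz function $f'(x):=\inf_y\{f(y)+\ell d(x,y)\}$ is uniformly within $\varepsilon$ of $f$, and then $J^n_{3\varepsilon}(f')\leq J^n_\varepsilon(f)$. Applying Proposition \ref{res:certificate}(a) to $f'$ gives (b).

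It remains to derive (c) and (d) from (a). Consider the algorithm on $X\times[0,1]$, with the maximum metric, whose parameters are pairs $(a,\iota)\in\cA\times\{0,1\}$. From $(x,v)$ it moves to $(y,v)$ if $\iota=0$ and to $(y,f(x))$ if $\iota=1$, where $y$ has law $P(x,a)$, and the price is $c(x,a)$. It is confined, with compact set $K\times[0,1]$, and each of its runs projects to a run of the original algorithm with no larger errors. Call $n$ a \emph{reset} if $\iota_n=1$. If $n<m$ are consecutive resets and $e'_i$ are the errors of the enlarged run, then
\begin{equation}
\label{eqn:reset}
|f(x_m)-v_m|\leq|f(x_m)-f(x_n)|+\sum_{n\leq i<m}e'_i.
\end{equation}
By (a) it is therefore robustly true that only finitely many resets $m$ have $|f(x_m)-v_m|\geq\varepsilon/2$. In other words, Theorem \ref{res:main} applies to
\[
b((x,v),(a,\iota)):=\iota\cdot I\{|f(x)-v|\geq\varepsilon/2\}.
\]
Now lift an arbitrary run of the original algorithm by putting $v_0:=f(x_0)$, making no errors in the second coordinate, and resetting exactly when $|f(x_n)-v_n|\geq\varepsilon/2$. This does not change $S_n$, and $|f(x_i)-v_{i+1}|<\varepsilon/2$ for all $i$. If there is no reset in $[i+1;j]$, then also $|f(x_j)-v_{i+1}|<\varepsilon/2$, and so $|f(x_i)-f(x_j)|<\varepsilon$. Hence $J^n_\varepsilon(f)$ is at most the number of resets before time $n$, which is $\sum_{i<n}B_i$. Thus (c) and (d) follow from the corresponding parts of Theorem \ref{res:main}.
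\end{proof}

\begin{corollary}
\label{res:iterates}
If the iterates of a confined algorithm converge robustly, then (c) and (d) of Theorem \ref{res:convergence} hold with $J^n_\varepsilon$ in place of $J^n_\varepsilon(f)$. Moreover, if $\sigma$ is a modulus of uniform boundedness for $(S_n)$, then
\[
\phi(\lambda,\varepsilon):=\frac{2\kappa(\varepsilon)\cdot(1+\sigma(\lambda/2))}{\lambda}
\]
is a learnable rate of uniform convergence for $(x_n)$.
\end{corollary}

\begin{proof}
Let $p_1,\ldots,p_m$ be an $\varepsilon/3$-net of $K$ and put $f_j:=d(\cdot,p_j)$. If $x\in K$ and $d(x,y)\geq\varepsilon$, then $|f_j(x)-f_j(y)|\geq\varepsilon/3$ for some $j$. At most $S_n$ fluctuations begin outside $K$, so $J^n_\varepsilon\leq S_n+\sum_jJ^n_{\varepsilon/3}(f_j)$. Now use Theorem \ref{res:convergence}, followed by Lemma \ref{res:learnable}, whose proof applies unchanged to the iterates.
\end{proof}

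The growth of $\kappa(\varepsilon)$ is also determined by a qualitative property of the paths. Recall that $(t_n)$ has \emph{finite $r$-variation} if the sums $\sum_k|t_{n_{k+1}}-t_{n_k}|^r$ are bounded over all increasing sequences $(n_k)$.

\begin{corollary}
\label{res:variation}
In the setting of Theorem \ref{res:convergence}, let $r\geq 1$. If $(f(x_n))$ robustly has finite $r$-variation, then (c) and (d) hold with $\kappa(\varepsilon)=\kappa\varepsilon^{-r}$ for a constant $\kappa$. Conversely, if (c) holds with such a bound, then $(f(x_n))$ robustly has finite $r'$-variation for every $r'>r$.
\end{corollary}

\begin{proof}
In the proof of Theorem \ref{res:convergence} take instead $b:=\iota\cdot|f(x)-v|^r$, which does not depend on $\varepsilon$. It is robustly summable by (\ref{eqn:reset}) and Minkowski's inequality, and the same lift gives $(\varepsilon/2)^rJ^n_\varepsilon(f)\leq\sum_{i<n}B_i$. Conversely, each sum in the definition of $r'$-variation is at most $\sum_{k\geq 0}2^{(1-k)r'}J^\infty_{2^{-k}}(f)$. By the stopping argument in Lemma \ref{res:learnable}, this is integrable on $\{S_\infty<s\}$ for every $s$.
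\end{proof}

Theorem \ref{res:main} also has content when there is no randomness. Taking $c=0$ and $b(x,a):=d(x,T_ax)$ gives a converse to the argument behind Caristi's fixed point theorem.

\begin{corollary}
\label{res:nonstochastic}
Let $(T_a)_{a\in\cA}$ be a jointly measurable family of self-maps of a compact metric space. Every sequence with $\sum d(x_{n+1},T_{a_n}x_n)<\infty$ for some $(a_n)$ has finite length if and only if there is a Lipschitz function $V$ with $d(x,T_ax)\leq V(x)-V(T_ax)$ for all $x$ and $a$.
\end{corollary}

We end the section with examples showing that the hypotheses are needed. Write $\chi(\omega):=(1+e^{i\omega})/2=\cos(\omega/2)e^{i\omega/2}$. For $\omega\in(0,1]$ and $n\leq\omega^{-2}$ we have $|\chi(\omega)^n|\geq 7/8$, so the number of $1/2$-fluctuations of $(\chi(\omega)^n)$ is at least of order $1/\omega$ as $\omega\to 0$.

\begin{example}[Summable errors]
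\label{ex:errors}
Let $w_n\geq 1$ increase to infinity. Choose a continuous, strictly increasing $\omega:[0,1]\to[0,1]$ with $\omega(0)=0$ and $\sum\omega(1/w_n)<\infty$. On the product of the closed unit disc with $[0,1]$ let $T(z,t):=(\chi(\omega(t))z,t)$. If the errors of an inexact orbit satisfy $\sum w_ne_n<\infty$, then $t_n$ has a limit $t$, and $|t_n-t|\leq 1/w_n$ eventually. If $t>0$ then $z_n\to 0$, and if $t=0$ then $\sum|z_{n+1}-z_n|<\infty$. So all these orbits converge, yet even the exact orbits have no common bound on their $1/2$-fluctuations.
\end{example}

\begin{example}[Compactness and computability]
\label{ex:computable}
On complex $\ell^2$ let $(Tz)_j:=\chi(\omega_j)z_j$. This is a linear contraction whose powers converge strongly, so its iterates converge robustly. If $\omega_j=1/j$, the orbits in the unit ball have no common fluctuation bound, and so confinement cannot be dropped. Now restrict $T$ to the compact set where $|z_j|\leq 2^{-j}$ for all $j$. Let $\omega_j:=1/t$ if the $j$th Turing machine halts at step $t\geq 1$, and $\omega_j:=0$ if it never halts. Then $T$ is computable and Corollary \ref{res:iterates} applies. But a bound on the $2^{-j-1}$-fluctuations of all orbits yields a bound on the $j$th halting time, so no computable function can serve as $\kappa$.
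\end{example}

\begin{example}[Adapted parameters]
\label{ex:adapted}
Let $X=\{0,1,2\}$, $\cA=\{1,2\}$ and $c=0$. From $x=a$ move to a uniformly chosen element of $\{1,2\}$, and otherwise move to $0$. If $(a_n)$ is deterministic, then $x_n=0$ eventually, almost surely on the event that only finitely many errors are made. But the exact run from $1$ with $a_n:=x_n$ diverges. Since (\ref{eqn:RS}) holds for every run, no argument with Robbins-Siegmund functions proves the first statement.
\end{example}

\section{Convergence of concrete stochastic algorithms}
\label{sec:app}

We now show how robustness can be checked for familiar classes of algorithms. We start with the pattern studied in \cite[Section 4]{NP:RS}, in which some quantity tends to zero provided that the step sizes have divergent sum.

\begin{corollary}
\label{res:liminf}
For a confined algorithm, let $u:\cA\to[0,1]$ and $f:X\to[0,\infty]$ be measurable and put $u_n:=u(a_n)$. Suppose it is robustly true that $\sum u_n=\infty$ implies $f(x_n)\to 0$. Then for each $\varepsilon>0$ there is a constant $\kappa(\varepsilon)$ such that for all runs and $\lambda\in(0,1)$, with probability at least $1-\lambda$,
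\[
\sum_{i<n}u_i\cdot I\{f(x_i)\geq\varepsilon\}\leq\kappa(\varepsilon)\Big(S_n+\log\frac{2}{\lambda}\Big)\quad\mbox{for all $n\in\NN$.}
\]
\end{corollary}

\begin{proof}
The function $b(x,a):=u(a)I\{f(x)\geq\varepsilon\}$ is robustly summable, whether or not $\sum u_n$ diverges. Apply Theorem \ref{res:main}.
\end{proof}

In particular, suppose that $\sum_{i=n}^{n+r(n,t)}u_i\geq t$ for all $n$ and $t$, and that $\sigma$ is a modulus of uniform boundedness for $(S_n)$. Then
\[
\Phi(\lambda,\varepsilon,n):=r\big(n,\kappa(\varepsilon)(\sigma(\lambda/2)+\log(4/\lambda))\big)
\]
satisfies $\PP(\forall k\in[n;n+\Phi(\lambda,\varepsilon,n)]\,(f(x_k)\geq\varepsilon))<\lambda$. This is a liminf-modulus in the sense of \cite{NP:RS}, obtained without assuming a recursive inequality.

Theorems proved by the ODE method are usually pathwise, and robustness is then immediate. As an illustration, let $F:\RR^k\to\RR$ be locally Lipschitz and semialgebraic, with Clarke subdifferential $\partial F$ and critical set $Z$. It is shown in \cite[Sections 3 and 5]{DDKL} that if a bounded sequence satisfies
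\begin{equation}
\label{eqn:subgradient}
x_{n+1}=x_n-\alpha_n(w_n+\xi_{n+1}),\qquad w_n\in\partial F(x_n),
\end{equation}
where $\alpha_n>0$, $\sum\alpha_n=\infty$, $\sum\alpha_n^2<\infty$ and $\sum\alpha_n\xi_{n+1}$ converges, then all its limit points lie in $Z$. Let $\mathcal{M}$ be the set of centred probability measures $\mu$ on $\RR^k$ whose variance $v(\mu):=\int|\eta|^2\,d\mu(\eta)$ is finite, and let $K$ be a closed ball. Take parameters $(\alpha,w,\mu)\in(0,1]\times\RR^k\times\mathcal{M}$, let $P$ be the law of $x-\alpha w+\eta$ for $\eta$ with law $\mu$, and set
\[
c:=\alpha^2+v(\mu)+I\{x\notin K\mbox{ or }w\notin\partial F(x)\}.
\]
The series of noise terms and errors converges robustly, so the quoted theorem verifies the hypothesis of Corollary \ref{res:liminf} for $u:=\alpha$ and $f:=\operatorname{dist}(\cdot,Z)$. The resulting bound holds for \emph{all} step sizes in $(0,1]$. Suppose, for instance, that we make $N$ steps of (\ref{eqn:subgradient}) with $\alpha_n=N^{-1/2}$ and martingale noise of conditional variance at most $1$. Then with probability at least $1-\lambda$, either the iterates leave $K$ or all but
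\[
\kappa(\varepsilon)\big(2+\log(2/\lambda)\big)\sqrt{N}
\]
of $x_0,\ldots,x_{N-1}$ lie within $\varepsilon$ of $Z$. A purely asymptotic theorem has thus produced a finite-time guarantee.

Next we give two cases in which robustness follows from a theorem that does not mention errors. The first adapts a well-known argument for inexact orbits of nonexpansive maps \cite{BRZ}.

\begin{proposition}
\label{res:nonexpansive}
Let $X$ be complete and let $c$ depend only on the parameter. Suppose that $P(x,a)$ is the law of $T(x,a,\zeta)$, where $T$ is measurable, $\zeta$ is uniform on $[0,1]$, and
\[
\EE\big[d(T(x,a,\zeta),T(x',a,\zeta))\big]\leq d(x,x')
\]
for all $x,x',a$. If every run without errors converges almost surely on $\{S_\infty<\infty\}$, then the iterates converge robustly. In particular, if $X$ is compact then the conclusions of Corollary \ref{res:iterates} hold.
\end{proposition}

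\begin{proof}
Fix a run. After enlarging the probability space, and drawing $\zeta_{n+1}$ from the conditional law of $\zeta$ given $T(x_n,a_n,\zeta)=y_{n+1}$, we may assume that $y_{n+1}=T(x_n,a_n,\zeta_{n+1})$ with $\zeta_{n+1}$ uniform and independent of $\FF_n$. For $m\in\NN$ put $x'_m:=x_m$ and $x'_{n+1}:=T(x'_n,a_n,\zeta_{n+1})$ for $n\geq m$. This run has no errors, so it converges almost surely on $\{S_\infty<\infty\}$. The distances $D_n:=d(x_n,x'_n)$ satisfy $D_m=0$ and $\EE[D_{n+1}\mid\FF_n]\leq D_n+C_n$. Stopping at the first $n$ with $D_n\geq\varepsilon$ or $\sum_{i=m}^nC_i>\delta$, we find that
\[
\PP\Big(\limsup_{i,j\to\infty}d(x_i,x_j)>2\varepsilon,\ \sum_{i\geq m}C_i\leq\delta\Big)\leq\PP\Big(\exists n\,(D_n\geq\varepsilon),\ \sum_{i\geq m}C_i\leq\delta\Big)\leq\frac{\delta}{\varepsilon}.
\]
Now let $m\to\infty$, then $\delta\to 0$, and finally $\varepsilon\to 0$.
\end{proof}

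The second case is the Robbins-Monro scheme for a locally Lipschitz mean field $h:\RR^k\to\RR^k$. By a \emph{classical process} we mean a sequence
\[
z_{j+1}=z_j+\beta_j(h(z_j)+\xi_{j+1})
\]
in which $z_0$ and the step sizes $\beta_j>0$ are deterministic, $\sum\beta_j=\infty$, $\sum\beta_j^2<\infty$, and $(\xi_j)$ is a martingale difference sequence with $\EE[|\xi_j|^2]\leq 1$. A function $V$ on a ball is \emph{semiconcave} if $V(x)-L|x|^2$ is concave for some $L$.

\begin{theorem}
\label{res:RM}
Let $g:\RR^k\to[0,\infty)$ be locally Lipschitz and let $f:\RR^k\to\RR$ be continuous.
\begin{enumerate}[(a)]
\item Every classical process satisfies $\sum\beta_jg(z_j)<\infty$ almost surely on $\{\sup_j|z_j|<\infty\}$ if and only if on every open ball there is a Lipschitz semiconcave function $V$ with $\langle\nabla V,h\rangle\leq -g$ almost everywhere.
\item For every classical process $(f(z_j))$ converges almost surely on $\{\sup_j|z_j|<\infty\}$ if and only if on every open ball $f$ is a uniform limit of differences of Lipschitz semiconcave functions $V$ with $\langle\nabla V,h\rangle\leq 0$ almost everywhere.
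\end{enumerate}
\end{theorem}

For a closed ball $K$, let $\mathrm{RM}_K$ be the confined algorithm on $\RR^k$ with parameters $(\alpha,\mu)\in[0,\infty)\times\mathcal{M}$ which moves from $x$ to $x+\alpha h(x)+\eta$, where $\eta$ has law $\mu$, at price $\alpha^2+v(\mu)+I\{x\notin K\}$. Its runs are much more general than classical processes, since they have adapted step sizes, noise of any size relative to the step, and errors. The main point of the proof is that classical processes can nevertheless imitate them, even where the flow of $h$ is expanding. This is proved in Appendix \ref{app:imitation}.

\begin{proposition}
\label{res:imitation}
Fix a run of $\mathrm{RM}_K$ and an event $E\in\FF_\infty$ of positive probability on which $S_\infty<\infty$ and $\sum\alpha_n=\infty$. After conditioning on an event of positive probability and enlarging the space, there is a classical process such that with positive probability all of the following hold: $E$ occurs, $(z_j)$ is bounded and has the same limit points as $(x_n)$, and for every locally Lipschitz $g\geq 0$ the series $\sum\beta_jg(z_j)$ and $\sum\alpha_ng(x_n)$ converge or diverge together.
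\end{proposition}

\begin{proof}[Proof of Theorem \ref{res:RM}]
Put $b(x,(\alpha,\mu)):=\min\{1,\alpha g(x)\}$. We first identify the Robbins-Siegmund functions for $\mathrm{RM}_K$ with decrement $b$. Let $V$ be one. Taking $\alpha=0$ and $\mu$ uniform on $\{\eta,-\eta\}$ gives
\[
V(x+\eta)+V(x-\eta)-2V(x)\leq 2L|\eta|^2
\]
for $x\in K$, so the continuous function $V$ is semiconcave on $K$. Taking $\mu$ to be the point mass at $0$ and letting $\alpha\to 0$ gives $\langle\nabla V,h\rangle\leq -g$ at all points of differentiability in $K$.

Conversely, let $V$ be Lipschitz and semiconcave on an open ball $U\supseteq K$, with $\langle\nabla V,h\rangle\leq -g$ almost everywhere. After adding a constant, extend it to a bounded nonnegative Lipschitz function on $\RR^k$. For $x\in K$, let $p$ be a limit of gradients at points tending to $x$ at which the inequality holds. Then $\langle p,h(x)\rangle\leq -g(x)$ and
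\[
V(x+z)\leq V(x)+\langle p,z\rangle+L|z|^2
\]
whenever $x+z\in U$. Since $V$ is Lipschitz and $K$ has positive distance from the complement of $U$, this holds for all $z$ after increasing $L$. Substituting $z=\alpha h(x)+\eta$ and integrating gives the inequality in Definition \ref{def:RSfunction} for $x\in K$, with a larger constant. For $x\notin K$ it holds because $V$ is bounded and $c\geq 1$.

A classical process is a run of $\mathrm{RM}_K$, with $\mu_j$ the conditional law of $\beta_j\xi_{j+1}$, and it has $S_\infty<\infty$ almost surely on the event that it stays in $K$. So the ``if'' parts follow from the previous paragraph and Theorem \ref{res:RS}, with $g=0$ in the case of (b).

For the ``only if'' parts, let $K$ be the closure of the given ball and consider any run of $\mathrm{RM}_K$. Almost surely on $\{S_\infty<\infty\}$, the series of noise terms and errors converges and $x_n\in K$ eventually. If in addition $\sum\alpha_n<\infty$, then $(x_n)$ converges and $\sum B_n<\infty$. On $\{\sum\alpha_n=\infty\}$, any failure of the property in question with positive probability would be transferred to a classical process by Proposition \ref{res:imitation}. Hence $\sum B_n<\infty$ robustly in case (a), and $(f(x_n))$ converges robustly in case (b). We conclude by Theorems \ref{res:main} and \ref{res:convergence} and the first paragraph, where in case (b) we first change $f$ outside $K$ and rescale so that it is uniformly continuous with values in $[0,1]$.
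\end{proof}

Semiconcavity cannot be replaced by a more familiar condition. Take $k=1$ and $g(x)=|x|$. For $h(x)=x$ the inequality in (a) is solved by $-|x|$ but by no $C^1$ function near $0$. For $h(x)=-x$ it is solved by the Lipschitz function $|x|$ but by no semiconcave one, so the series diverges with positive probability for some classical process.

The proof also gives the quantitative conclusion. Suppose that it is known, by whatever means, that classical processes for $h$ converge almost surely when they are bounded. Then Corollary \ref{res:iterates} applies to $\mathrm{RM}_K$ for the ball $K$ of any radius $R$, with constants $\kappa_R(\varepsilon)$ that depend only on $h$, $R$ and $\varepsilon$. Consider any process $x_{n+1}=x_n+\alpha_n(h(x_n)+\xi_{n+1})$ with adapted step sizes and martingale noise. Let $\tau$ and $\sigma$ be moduli of uniform boundedness for $(x_n)$ and for the partial sums of $\sum\alpha_n^2(1+\EE[|\xi_{n+1}|^2\mid\FF_n])$. By Lemma \ref{res:learnable},
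\[
\phi(\lambda,\varepsilon):=\frac{2\kappa_{\tau(\lambda/4)}(\varepsilon)\cdot(1+\sigma(\lambda/4))}{\lambda}
\]
is a learnable rate of uniform convergence for the iterates. It involves no rate of divergence for the step sizes and no modulus of regularity.

The noise in a classical process is bounded in $L_2$, as in \cite{Benaim}. We do not know whether Theorem \ref{res:RM} remains true if the step sizes are kept deterministic and the \emph{conditional} variances are required to be bounded as well.

\appendix

\section{Proof of Proposition \ref{res:imitation}}
\label{app:imitation}

We interpolate the run in continuous time, as in the ODE method, and follow it along a deterministic grid. The discrepancy between the two processes is controlled by additional noise, which at each step either cancels it or doubles it with equal probability. A concave function of the discrepancy then decreases in mean by enough to pay for the expansion of the flow and for the larger steps that this noise requires.

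Let $\Lambda\geq 1$ bound $|h|$ and the Lipschitz constant of $h$ on the closed $1$-neighbourhood $K'$ of $K$. We use a number $\rho\in(0,1/16]$, to be chosen in terms of $\Lambda$, and then a small $\delta\in(0,1/10]$ with $\Lambda\sqrt{\delta}\leq 1/2$.

For large $m$ the event $E':=E\cap\{\sum_{n\geq m}C_n\leq\delta\}$ has positive probability. By L\'evy's zero-one law there are $m'\geq m$ and $z_0\in\RR^k$ such that, with positive probability, $\PP(E'\mid\FF_{m'})\geq 1/2$ and $|x_{m'}-z_0|\leq\delta$. Restarting at $m'$ on this event, we may assume that
\[
|x_0-z_0|\leq\delta\quad\mbox{and}\quad\PP(E\cap\{S_\infty\leq\delta\})\geq 1/2.
\]
Let $\nu$ be the first $n$ such that $S_{n+1}>\delta$, or $n\geq 1$ and $e_{n-1}=1$. For $n<\nu$ we have $x_n\in K$. Writing $\eta_{n+1}:=y_{n+1}-x_n-\alpha_nh(x_n)$, we also have
\begin{equation}
\label{eqn:budget}
\sum_{n<\nu}\alpha_n^2\leq\delta,\qquad\EE\Big[\sum_{n<\nu}|\eta_{n+1}|^2\Big]\leq\delta,\qquad\EE\Big[\sum_{n<\nu}e_n\Big]\leq\delta.
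\end{equation}
The last bound shows that $\PP(E\cap\{\nu=\infty\})\geq 1/2-\delta$.

Put $t_n:=\sum_{i<n}\alpha_i$. For $t\geq 0$ let $n(t)$ be the first $n$ with $t_{n+1}>t$ or $n=\nu$, and $n(t):=\infty$ if there is none. This is a stopping time, and we call $t$ \emph{live} if $n(t)<\nu$. On $E\cap\{\nu=\infty\}$ every $t$ is live. Define
\[
m(t):=\sum_{i<n(t)}\eta_{i+1},\qquad q(t):=\EE[|m(t)|^2].
\]
By (\ref{eqn:budget}), $m$ is an $L_2$-bounded martingale for $(\FF_{n(t)})$, and $q$ is nondecreasing with $q\leq\delta$. For live $t$ set
\begin{equation}
\label{eqn:interpolation}
\begin{aligned}
\bar x(t)&:=x_{n(t)}+(t-t_{n(t)})h(x_{n(t)})\\
&\phantom{:}=x_0+\int_0^th(x_{n(s)})\,ds+m(t)+\sum_{i<n(t)}(x_{i+1}-y_{i+1})
\end{aligned}
\end{equation}
and note that $|x_{i+1}-y_{i+1}|=e_i$ for each term of the last sum.

Let $(\zeta_j)_{j\geq 1}$ be independent fair signs, independent of the run. We define deterministic times $s_j$, starting from $s_0:=0$, together with the process $(z_j)$. Given $s_j$ and $z_j$, let $D_j:=z_j-\bar x(s_j)$ if $s_j$ is live and $D_j:=0$ otherwise, and put $r_j:=|D_j|$. Let $T$ be the first $j$ for which $s_j$ is not live or $r_j>\rho$. Let $\beta_j$ be the least number $\beta$ of the form $2^l\sqrt{\delta}/(j+1)$, for $l\in\NN$, that satisfies
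\[
\beta^2\geq\EE[r_j^2I\{j<T\}]+q(s_j+\beta)-q(s_j).
\]
Then set $s_{j+1}:=s_j+\beta_j$ and $z_{j+1}:=z_j+\beta_j(h(z_j)+\xi_{j+1})$, where
\[
\beta_j\xi_{j+1}:=I\{j<T\}\cdot\big(m(s_{j+1})-m(s_j)+\zeta_{j+1}D_j\big).
\]
The $\xi_j$ are martingale differences for the filtration $\mathcal{G}_j:=\FF_{n(s_j)}\vee\sigma(\zeta_1,\ldots,\zeta_j)$. Orthogonality and the choice of $\beta_j$ give $\EE[|\xi_{j+1}|^2]\leq 1$, and clearly $\sum\beta_j=\infty$. By minimality,
\[
\beta_j^2\leq\frac{\delta}{(j+1)^2}+4\EE[r_j^2I\{j<T\}]+4\big(q(s_{j+1})-q(s_j)\big).
\]
Hence $\beta_j\leq 1$ and
\begin{equation}
\label{eqn:steps}
\sum_{j<N}\beta_j^2\leq 6\delta+4R_N,\quad\mbox{where}\quad R_N:=\EE\Big[\sum_{j<N\wedge T}r_j^2\Big].
\end{equation}

We now estimate the discrepancy. By (\ref{eqn:budget}) and (\ref{eqn:interpolation}), $\EE[r_0]\leq 2\delta+\sqrt{\delta}\leq 3\sqrt{\delta}$. Let $m^*_j$ be the supremum of the norms of the partial sums of $\sum_{n(s_j)\leq i<n(s_{j+1})}\eta_{i+1}$, and let $e^*_j$ be the sum of the $e_i$ over the same range. By Doob's inequality and (\ref{eqn:budget}),
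\begin{equation}
\label{eqn:small}
\sum_j\EE[(m^*_j)^2]\leq 4\delta,\qquad\sum_j\EE[e^*_j]\leq\delta,\qquad\int_0^\infty\alpha_{n(t)}I\{t\mbox{ is live}\}\,dt\leq\delta.
\end{equation}
Suppose that $j<T$ and that $s_{j+1}$ is live. Then $z_j\in K'$, because $|z_j-x_{n(s_j)}|\leq\rho+\Lambda\sqrt{\delta}$. Moreover, for $n(s_j)\leq n\leq n(s_{j+1})$,
\begin{equation}
\label{eqn:close}
|z_j-x_n|\leq r_j+\Lambda\beta_j+m^*_j+e^*_j+\Lambda\alpha_n.
\end{equation}
Indeed, $|x_n-\bar x(s_j)|$ is at most $\Lambda\alpha_n$ if $n=n(s_j)$, and otherwise $t_n\in(s_j,s_{j+1}]$ and it is at most $\Lambda\beta_j+m^*_j+e^*_j$. In this situation put
\[
Q_j:=\int_{s_j}^{s_{j+1}}|z_j-x_{n(t)}|\,dt\leq\beta_j(r_j+\Lambda\beta_j+m^*_j+e^*_j)+\Lambda\int_{s_j}^{s_{j+1}}\alpha_{n(t)}\,dt
\]
and in all other cases put $Q_j:=0$. Still in this situation, (\ref{eqn:interpolation}) gives
\[
D_{j+1}=(1+\zeta_{j+1})D_j+\int_{s_j}^{s_{j+1}}\big(h(z_j)-h(x_{n(t)})\big)\,dt-\sum_{n(s_j)\leq i<n(s_{j+1})}(x_{i+1}-y_{i+1}).
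\]
As $r_{j+1}=0$ when $s_{j+1}$ is not live, we conclude that on the whole of $\{j<T\}$,
\begin{equation}
\label{eqn:recursion}
r_{j+1}\leq(1+\zeta_{j+1})r_j+\Lambda Q_j+e^*_j.
\end{equation}
Using $2\beta_jr_j\leq\beta_j^2+r_j^2$, $2\beta_jm^*_j\leq\beta_j^2+(m^*_j)^2$ and $\beta_j\leq 1$, we obtain from (\ref{eqn:steps}) and (\ref{eqn:small}) a constant $\gamma\geq 1$, depending on $\Lambda$ but not on $\rho$, $\delta$ or $N$, such that
\begin{equation}
\label{eqn:total}
\EE\Big[\sum_{j<N\wedge T}(\Lambda Q_j+e^*_j)\Big]\leq\gamma(\delta+R_N).
\end{equation}

Now fix $\rho:=1/(16\gamma)$ and let $\theta(r):=\rho(1-e^{-r/\rho})$. This function is increasing and $1$-Lipschitz on $[0,\infty)$, with $\theta(0)=0$ and $\theta(r)\geq r/2$ for $r\leq\rho$. For such $r$,
\[
\frac{\theta(0)+\theta(2r)}{2}=\theta(r)-\frac{\theta(r)^2}{2\rho}\leq\theta(r)-2\gamma r^2.
\]
Since $\zeta_{j+1}$ is independent of $\mathcal{G}_j$, (\ref{eqn:recursion}) shows that on $\{j<T\}$,
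\[
\EE[\theta(r_{j+1})\mid\mathcal{G}_j]\leq\theta(r_j)-2\gamma r_j^2+\EE[\Lambda Q_j+e^*_j\mid\mathcal{G}_j].
\]
Summing over $j<N$ and using (\ref{eqn:total}), we arrive at
\begin{equation}
\label{eqn:final}
\EE[\theta(r_{N\wedge T})]+\gamma R_N\leq 3\sqrt{\delta}+\gamma\delta.
\end{equation}
In particular $(R_N)$ is bounded, so $\sum\beta_j^2<\infty$ by (\ref{eqn:steps}), and $(z_j)$ is a classical process. As $\theta(r)\geq\rho/2$ for $r>\rho$, (\ref{eqn:final}) also gives
\[
\PP(T<\infty\mbox{ and }r_T>\rho)\leq 32\gamma(3\sqrt{\delta}+\gamma\delta).
\]
For small $\delta$ this is less than $1/2-\delta$, and then $E\cap\{\nu=T=\infty\}$ has positive probability.

On that event $z_j\in K'$ for all $j$, and the indices $n(s_j)$ are finite and tend to infinity. Almost surely on it, $r_j$, $\beta_j$, $m^*_j$, $e^*_j$ and $\alpha_n$ all tend to zero, so $(z_j)$ and $(x_n)$ have the same limit points by (\ref{eqn:close}). Finally, $\sum Q_j<\infty$ almost surely by (\ref{eqn:total}), and if $g\geq 0$ is $\ell$-Lipschitz on $K'$ then
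\[
\Big|\sum_{j<N}\beta_jg(z_j)-\int_0^{s_N}g(x_{n(t)})\,dt\Big|\leq\ell\sum_jQ_j.
\]
The integral tends to $\sum\alpha_ng(x_n)$ as $N\to\infty$, so the two series converge or diverge together. \qed

\end{document}
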